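# ROBUST REGRESSION IN POLYNOMIAL TIME FOR EVERY DESIGN, WITH A NORMAL CENTRE AND ARBITRARY TAILS OF MASS BELOW ONE HALF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the linear model with independent errors that are normal, with unknown scale $\sigma$, on a central interval of probability $1-\alpha$, and arbitrary elsewhere. The tails may be asymmetric and may change from row to row.

For each fixed $\alpha<1/2$ we construct a polynomial-time estimator that applies to every $n\times p$ design. With probability $1-\delta$, its fitted values have total squared error $O(\sigma^2(p+\log(1/\delta)))$ outside an exceptional set of rows. This set is determined by the design, and its size is polynomial in $p$ and $\log(1/\delta)$, however large $n$ may be. The degrees of the polynomials depend on $\alpha$ and are not made explicit. The coefficient of $\sigma^2p$ can be brought arbitrarily close to Collins's optimal variance. The same rate holds for every closed convex class of error laws that is identifiable, keeps more than half of its mass in a bounded interval, and has a smooth unbiased score.

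For $\alpha\le .05$, only $O(p\log(p/\delta))$ rows are exceptional, and the order $p\log p$ cannot be reduced. This rests on a deterministic fact: a certain redescending equation has at most one root supported by a majority of the design, and a convex program finds it. For $.49\le\alpha<.5$, statistical query algorithms need the equivalent of nearly $p^{3/2}$ observations or superpolynomially many queries, although $O(p)$ observations suffice statistically.

Running times refer to integer designs and a known bound on the parameters.

## 1. INTRODUCTION

When a few gross errors fall mostly on one side, the monotone M-estimators of Huber (1964) are biased. Collins (1976) showed that the bias can be removed if the centre of the error law is intact. Put $d=\Phi^{-1}(1-\alpha/2)$, and let $F_\alpha$ consist of the laws that have the standard normal density $\phi$ on $(-d,d)$. Collins used odd scores $\psi$ supported inside this interval. The infimum of the asymptotic variance $\int\psi^2\phi/(\int\psi'\phi)^2$ over such scores is $1/\mathcal I$, where

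$$\mathcal I=\int_{-d}^d x^2\phi(x)\,dx. \tag{1.1}$$

Sheahan (1979) carried the theory to the linear model

$$X_i=c_i^T\theta+\varepsilon_i,\qquad i=1,\dots,n,\quad \theta\in\mathbb R^p, \tag{1.2}$$

through the equations

$$\sum_i c_i\,\psi(X_i-c_i^Tt)=0. \tag{1.3}$$

These have many roots, and the problem is to find the right one. Sheahan assumed that $p$ is fixed, that the errors have a common law, and that the design repeats $p$ distinct rows. Group medians then give a starting value for Newton's method. Collins, Sheahan and Zheng (1986) and Lind, Mehra and Sheahan (1992) continued the study, still with a common error law.

With a common law, the bias of a monotone estimator can be absorbed into an intercept (Carroll and Welsh (1988)). This device fails when the tails depend on the row. We ask whether the right root can then still be found, in polynomial time and with no condition on the design.

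The closest algorithmic results leave this open.

- Chen, Koehler, Moitra and Yau (2021) treat arbitrary designs in which a random fraction of the responses is replaced. Their error contains a term that does not vanish with $n$, as it must in their model.
- Diakonikolas, Park and Tzamos (2021) recover $\theta$ exactly from about $p^3$ observations under weak conditions on the covariates, but their clean responses have no noise.
- The consistent estimators of d'Orsi, Novikov and Steurer (2021) and of Diakonikolas, Karmalkar, Park and Tzamos (2023) concern oblivious noise, chosen without reference to the covariates.
- The theory of Loh (2017) for redescending estimators concerns stationary points near $\theta$.
- For Gaussian covariates and unrestricted covariate-dependent outliers, Diakonikolas, Gao, Kane, Pensia and Xie (2026) show that the minimax error decreases only like $(\log(n/p))^{-1/2}$. They also give evidence that no polynomial-time estimator is consistent.

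We show that an intact centre changes the picture. Suppose the $\varepsilon_i/\sigma$ are independent, with possibly different laws in $F_\alpha$, and that $\sigma$ is unknown. For each fixed $\alpha<1/2$, which is the whole identifiable range, we obtain in polynomial time an estimator $T$ with

$$\sum_{i\notin S}\big(c_i^T(T-\theta)\big)^2\le K\sigma^2\big(p+\log(1/\delta)\big) \tag{1.4}$$

with probability at least $1-\delta$. The set $S$ is determined by the design and $\delta$. It has at most $K(p+1)^m\log(p/\delta)$ elements, where $K$ and $m$ depend only on $\alpha$. Some such set is unavoidable, since a parameter may be measured by one observation only. It is empty for Sheahan's designs once each row is repeated $K\log(p/\delta)$ times.

Sections 3 to 5 prove (1.4) for a general class of error laws. The main step turns identifiability in the one-dimensional location problem into accuracy of a convex relaxation of fixed order. It uses compactness, so we obtain no explicit value of $m$. For $F_\alpha$, one Newton step brings the leading constant as close as desired to $1/\mathcal I$.

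Section 6 gives an explicit program of the lowest order, with $|S|=O(p\log(p/\delta))$. It covers $\alpha\le.05$ with unknown scale, which is the range of Sheahan's Section 8. It also covers sufficiently concentrated symmetric centres of unknown shape on a known interval. Section 7 gives statistical query evidence that so small a set is out of reach for polynomial-time methods when $\alpha\ge.49$. Section 8 deals with numerical precision.

Moment relaxations go back to Lasserre (2001), and were used in robust regression by Klivans, Kothari and Meka (2018). Chen et al. introduced the idea of replacing assumptions on the design by a matrix inequality for the retained rows. Our constraints (3.4) extend that idea.

## 2. BASIC CONCEPTS AND RESULTS

Throughout, $0<\delta<1/2$, and $K$ denotes constants that may change from line to line. We write $\preceq$ for the semidefinite order and $A^+$ for the pseudoinverse.

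A number $B\ge2$ is given that bounds $\|\theta\|$, $\sigma$, $1/\sigma$ and the entries of the design. It enters none of the error bounds. *Polynomial time* means polynomial in $n$, $p$, $\log B$ and $\log(1/\delta)$ for an integer design, with the observations read to the required precision. A rational design can be rescaled to this form. The statistical assertions hold for all real designs.

The first lemma is a form of the reweighting theorem of Cohen et al. (2015). We include a proof for the sake of the running time.

**(2.1) LEMMA:** *Let $z_1,\dots,z_n\in\mathbb R^N$ and $0<h<1$. There are weights $w_i\in[0,1]$, at most $4N/h$ of which differ from $1$, such that $A=\sum w_iz_iz_i^T$ satisfies $w_iz_i^TA^+z_i\le h$ for all $i$. For integer vectors they can be computed in polynomial time.*

**Proof:** Choose $\Lambda\ge2+\sum\|z_i\|^2$ so that every nonzero eigenvalue of every partial sum $\sum_{i\in I}z_iz_i^T$ is at least $1/\Lambda$. For integer vectors $\Lambda=(2+\sum\|z_i\|^2)^N$ will do, because the product of the nonzero eigenvalues is a positive integer. Put $\Gamma=\Lambda^2$ and $\lambda=\Gamma^{-n-1}$.

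Start with all $w_i=1$. While some $\tau_i=w_iz_i^T(\lambda I+A)^{-1}z_i$ exceeds $h/2$, halve that $w_i$. Since $\tau_i\le w_i\Lambda/\lambda$, each weight is halved at most $2+\log_2(\Lambda/\lambda h)$ times. A halving leaves $\tau_i>h/4$ and decreases no other $\tau_j$. As $\sum\tau_i\le N$, at most $4N/h$ weights are ever changed.

One of the $n+1$ intervals $(\Gamma^{-k-1},\Gamma^{-k})$, $0\le k\le n$, contains no weight. Call it $(a/\Gamma,a)$, and replace the weights below it by zero. The nonzero eigenvalues of the new matrix $A'$ are at least $a/\Lambda$, and $\lambda I+A\preceq A'+(a/\Lambda)I$. Each retained $z_i$ lies in the range of $A'$, so $w_iz_i^TA'^+z_i\le2\tau_i\le h$. □

Given such weights, put

$$S=\{i:w_i\ne1\},\qquad M=\sum w_ic_ic_i^T,\qquad \|t\|_M^2=t^TMt,\qquad \|x\|_*^2=x^TM^+x .$$

The left side of (1.4) is at most $\|T-\theta\|_M^2$, and we shall always bound the latter. If the ordinary leverages of the $z_i$ are at most $h/2$, then $S$ is empty.

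**(2.2) LEMMA:** *Let $\xi_i$ be independent, with mean zero and $|\xi_i|\le1$. Let $0<\eta\le1$, and take the weights of (2.1).*

*a) With probability at least $1-2Ne^{-\eta^2/3h}$, we have $-\eta A\preceq\sum w_i\xi_iz_iz_i^T\preceq\eta A$.*

*b) With probability at least $1-\delta$,*
$$\Big\|\sum w_i\xi_ic_i\Big\|_*\le\big(p\max_iE\xi_i^2\big)^{1/2}+\big(8\log(1/\delta)\big)^{1/2}.$$

**Proof:** After conjugation by $(A^+)^{1/2}$, the summands in a) have norm at most $h$, and their expected squares sum to at most $hI$. The matrix Bernstein inequality (Tropp (2012), Theorem 1.4) bounds the failure probability by $2N\exp(-\eta^2/(2h+2h\eta/3))$.

Since $w_i^2\le w_i$, the norm in b) is a convex 1-Lipschitz function of $\xi$, with mean square at most $p\max E\xi_i^2$. Such a function exceeds its mean by $x$ with probability at most $e^{-x^2/8}$ (Boucheron, Lugosi and Massart (2013), Theorem 6.10). □

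We also use two standard Vapnik–Chervonenkis inequalities for a class of sets of dimension $v$. For $n$ independent points, with probability $1-\delta$, all empirical frequencies are within $K((v+\log(1/\delta))/n)^{1/2}$ of their means. If the points are also identically distributed, then with the same probability every set satisfies $P\le2P_n+K(v\log n+\log(1/\delta))/n$, where $P_n$ is its empirical frequency.

Our programs replace each fitted value by a distribution of fitted values.

**(2.3) DEFINITION:** *A **fit of order $m$** consists of probability measures $\nu_1,\dots,\nu_n$ on $[-pB^2,pB^2]$ and a linear functional $L$ on the polynomials of degree at most $2m$ in $t\in\mathbb R^p$, such that*

$$L(1)=1,\qquad L(q^2)\ge0\ \ (\deg q\le m),\qquad \int u^k\,d\nu_i(u)=L\big((c_i^Tt)^k\big)\ \ (k\le2m).$$

*Its **mean** is $T=L(t)$. For functions $f_i(u)$ we write*
$$\langle f\rangle=\sum_iw_i\int f_i(u)\,d\nu_i(u),$$
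*omitting the index $i$ inside the brackets.*

Evaluation at $\theta$, with $\nu_i$ the unit mass at $c_i^T\theta$, is a fit of every order. We call it the *point fit at $\theta$*.

**(2.4) LEMMA:** *Take a fit of order $m\ge1$ and a vector $\theta$. Put $V_i=c_i^T\theta-u$ and $D^2=\langle V^2\rangle$. Let $z_i$ list the monomials of degree at most $m$ in $c_i$, and let $\lambda_i$ be real numbers.*

*a) $\int V_i\,d\nu_i=c_i^T(\theta-T)$, and $\|T-\theta\|_M\le D$.*

*b) If $\sum w_i\lambda_iz_iz_i^T\preceq0$, then $\langle\lambda Q(V)^2\rangle\le0$ for every polynomial $Q$ of degree at most $m$.*

*c) If $\sum w_i\lambda_ic_ic_i^T\preceq0$, then $\langle\lambda V^2\rangle\le0$.*

**Proof:** Part a) follows from the definition and Jensen's inequality. For b), write $Q(c_i^T(\theta-t))=z_i^Tq(t)$, where $q$ is a vector of polynomials of degree at most $m$. Then $L(qq^T)\succeq0$, and

$$\langle\lambda Q(V)^2\rangle=\operatorname{tr}\Big[\Big(\sum w_i\lambda_iz_iz_i^T\Big)L(qq^T)\Big]\le0 .$$

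The same argument with $c_i$ in place of $z_i$ and $q=\theta-t$ gives c). □

## 3. THE MODEL AND THE ESTIMATOR

Let $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification. Let $\mathcal G$ be a nonempty, convex, weakly closed set of probability measures on $\overline{\mathbb R}$. Our model is (1.2), where the $\varepsilon_i/\sigma$ are independent real random variables whose laws lie in $\mathcal G$ and may depend on $i$. Mass at infinity serves only to close the class. We impose three conditions.

**(A) Majority.** For some $R$, $\inf_{G\in\mathcal G}G([-R,R])>1/2$.

**(B) Identifiability.** If $Y$ and $(Y+v)/s$ both have laws in $\mathcal G$, where $v\in\mathbb R$ and $s>0$, then $v=0$ and $s=1$. Also, no member of $\mathcal G$ has an atom of mass greater than $1/2$.

**(C) Score.** There is a continuously differentiable, piecewise polynomial function $\psi$, constant outside a bounded interval, with the following properties for all $G\in\mathcal G$. First, $\int\psi'\,dG\ge a$ for a fixed $a>0$. Second, $\int\psi(x/s)\,dG(x)=0$ for all $s$ in a fixed neighbourhood of $1$.

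If $\sigma$ is known, (B) and (C) are required only for $s=1$, and the condition on atoms is dropped.

**(3.1) EXAMPLES:**

a) *The class $F_\alpha$, $\alpha<1/2$, with unknown scale.* Condition (A) is clear. In (B), the law of $Y$ has a normal density on each of two open intervals of probability $1-\alpha$. The intervals must overlap, and two normal densities that agree on an interval are equal. For (C), take a nonzero odd $\psi$ with compact support in $(-d,d)$ and $x\psi(x)\ge0$. When $\alpha\ge1/2$, one law can hold two disjoint normal centres, so location is not identifiable.

b) *Gross errors that avoid a short interval, with known scale.* Let $\mathcal G$ consist of the laws $(1-\omega)\Phi+\omega H$ with $H((-r,r))=0$, and suppose $2(1-\omega)\Phi(r)>1$. Conditions (A) and (C) hold as before. Suppose that one law had two centres, $0$ and $v>0$. Then $\phi(x)\ge\phi(x-v)$ on $(-r,r)$, which forces $v\ge2r$. The total mass would be at least
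$$(1-\omega)\int\max\{\phi(x),\phi(x-v)\}\,dx=2(1-\omega)\Phi(v/2)>1.$$
Thus (B) holds. For $\omega=.05$ it is enough that $r=.07$. With $r=0$, this is the error class of Diakonikolas et al. (2026).

We describe $\mathcal G$ by inequalities. Let $b_1,b_2,\dots$ list the functions that are continuous on $\overline{\mathbb R}$, are piecewise linear with finitely many rational knots and values, and satisfy $\sup_{\mathcal G}\int b\,dG<0$. By the Hahn–Banach theorem and uniform approximation,

$$G\in\mathcal G\iff\int b_j\,dG\le0\ \text{ for all }j. \tag{3.2}$$

Choose rational $R,\kappa>0$ with $\inf_{\mathcal G}G([-R,R])>1/2+\kappa$. We may take $b_1$ equal to $\kappa-1/2$ on $[-R,R]$, equal to $\kappa+1/2$ for $|x|\ge R+1$, and linear in between. Write $\psi_s(x)=s\psi(x/s)$.

**(3.3) DEFINITION:** *Let weights $w_i$, an order $m$, a number $\tau_0$ and a finite grid of scales be given. Find a scale $s$ in the grid and a fit of order $m$ such that*

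$$\Big\langle q(u,c)^2\,b_j\Big(\frac{X-u}{s}\Big)\Big\rangle\le0\quad\text{for all }j\le m\text{ and all polynomials }q\text{ of degree}\le m, \tag{3.4}$$

$$\Big\langle\psi_s(X-u)(u-c^Tt)+\frac a4(u-c^Tt)^2\Big\rangle\ge-\tau_0s^2\quad\text{for all }t\in\mathbb R^p. \tag{3.5}$$

*The estimator $T$ is the mean of any such fit, or $0$ if there is none.*

Constraint (3.4) says that the residuals pass the first $m$ tests for membership of $\mathcal G$, even after reweighting by a square. Constraint (3.5) is a relaxed form of (1.3). For fixed $s$, both are linear matrix inequalities in the fit, so the problem is convex.

## 4. THE LIMITING ONE-DIMENSIONAL PROBLEM

The next lemma mentions neither the design nor the dimension. This is why a single order $m$ serves for all designs.

**(4.1) LEMMA:** *Assume (A) and (B). For every $\eta>0$ there is an integer $m$ with the following property. Let $s>0$, and let $Y,V$ be real random variables with $V$ bounded. Suppose that*

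$$E\big[Q(V)^2b_j(Y)\big]\le\frac1m,\qquad E\Big[Q(V)^2b_j\Big(\frac{Y+V}{s}\Big)\Big]\le\frac1m \tag{4.2}$$

*for all $j\le m$ and all $Q$ of degree less than $m$ with coefficients in $[-1,1]$. Then $|s-1|\le\eta$ and $EV^2\le\eta^2$. For known scale, the assertion is made for $s=1$ only.*

**Proof:** Let $(Y_m,V_m,s_m)$ satisfy (4.2), with $m\to\infty$. It suffices to find a subsequence along which $s_m\to1$ and $EV_m^2\to0$.

If $s>1$, the substitution $(Y,V,s)\mapsto((Y+V)/s,-V/s,1/s)$ preserves (4.2). The desired limits for the new triples imply those for the old. We may therefore assume $s_m\le1$. Put $Y_m'=(Y_m+V_m)/s_m$.

*Step I: the moments of $V_m$.* Let $R'=2R+2$. If $|V_m|>R'$, then $|Y_m|$ or $|Y_m'|$ exceeds $R+1$. Hence

$$b_1(Y_m)+b_1(Y_m')\ge2\kappa-\mathbf 1\{|V_m|\le R'\}.$$

Multiply by $V_m^{2k}$ and use (4.2). For $k<m$ this gives

$$2\kappa\,EV_m^{2k}\le R'^{\,2k}+2/m. \tag{4.3}$$

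*Step II: passage to the limit.* Along a subsequence, $s_m\to s\in[0,1]$, and $(Y_m,Y_m',V_m)$ converges in law on $\overline{\mathbb R}\times\overline{\mathbb R}\times\mathbb R$ to some $(Y,Y',V)$. By (4.3), each power of $V_m$ is eventually uniformly integrable, and $|V|\le R'$ almost surely. Thus

$$E[Q(V)^2b_j(Y)]\le0,\qquad E[Q(V)^2b_j(Y')]\le0$$

for every $Q$ and $j$. Every nonnegative continuous function on $[-R',R']$ is a uniform limit of squares of polynomials. So $E[b_j(Y)\mid V]\le0$ and $E[b_j(Y')\mid V]\le0$ almost surely. By (3.2), the conditional laws of $Y$ and of $Y'$ given $V$ lie in $\mathcal G$.

*Step III: identification.* Suppose $s=0$. From $Y_m=s_mY_m'-V_m$ we get $Y=-V$ wherever $Y'$ is finite. By (A), the conditional law of $Y$ then has an atom of mass greater than $1/2$, contrary to (B).

Hence $s>0$ and $Y'=(Y+V)/s$. Condition (B), applied conditionally on $V$, gives $s=1$ and $V=0$. Uniform integrability now gives $EV_m^2\to0$. □

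The lemma gives only a fixed accuracy $\eta$. To obtain a rate, we shall apply it again after reweighting by $V^2$. That shows that the error is not concentrated on a few rows, which is enough to linearize (3.5).

## 5. RATE OF CONVERGENCE AND EFFICIENCY

**(5.1) THEOREM:** *Let $\mathcal G$ be convex and weakly closed, and let it satisfy (A), (B) and (C). There are constants $m$ and $K$, depending only on $\mathcal G$ and $\psi$, with the following property.*

*For every design and every $\delta$, there are a set $S$ of at most $K(p+1)^m\log(p/\delta)$ rows and a polynomial-time estimator $T$ such that (1.4) holds with probability at least $1-\delta$ whenever the $\varepsilon_i/\sigma$ are independent with laws in $\mathcal G$. The set $S$ does not depend on the observations.*

*In particular, this holds for $F_\alpha$ with unknown $\sigma$, for every $\alpha<1/2$.*

**Proof:** In this proof $K$ and $K_1$ depend only on $\mathcal G$ and $\psi$. They do not depend on the small number $\eta\le1/4$, which is fixed in Step IV. The running time is treated in Section 8.

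*Step I: the parameters.* Take $\eta$ so small that $[1-\eta,1+\eta]$ lies in the neighbourhood in (C), and take $m$ from (4.1). Choose $\beta>0$ and $0<\gamma<\eta$ so that

$$\int b_j(x/s)\,dG(x)\le-\beta\qquad(j\le m,\ G\in\mathcal G,\ 1\le s\le1+\gamma).$$

The grid consists of the powers of $1+\gamma$ in $[1/B,2B]$. For known scale it consists of $\sigma$ alone.

The constraints are homogeneous, so for the analysis we use units in which $\sigma=1$. The grid then has a point $s_0\in[1,1+\gamma]$. It has at most $J=J(\gamma)$ points in $[1-\eta,1+\eta]$. Put $\ell=p+\log(2J/\delta)$.

Let $z_i$ list the $N\le(p+1)^m$ monomials of degree at most $m$ in $c_i$. Apply (2.1) with $1/h$ a sufficiently large multiple of $\log(N/\delta)$, the multiple depending on $\eta$. This gives the asserted bound on $|S|$.

By (2.2), the following statements hold together with probability at least $1-\delta$. First,

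$$\sum w_i\,b_j(\varepsilon_i/s)\,z_iz_i^T\preceq0\qquad(j\le m,\ s\in\{1,s_0\}). \tag{5.2}$$

Second, for every grid point $s\in[1-\eta,1+\eta]$,

$$-\eta M\preceq\sum w_i\big[\psi'(\varepsilon_i/s)-E\psi'(\varepsilon_i/s)\big]c_ic_i^T\preceq\eta M, \tag{5.3}$$

$$Z_s:=\Big\|\sum w_i\psi_s(\varepsilon_i)c_i\Big\|_*\le\big(p\max_iE\psi_s(\varepsilon_i)^2\big)^{1/2}+K\big(\log(2J/\delta)\big)^{1/2}\le K_1\ell^{1/2}. \tag{5.4}$$

For (5.3) we used that $c_i$ is a subvector of $z_i$. Set $\tau_0=K_1^2\ell/a$. The rest of the argument is deterministic.

*Step II: a solution exists.* Take $s=s_0$ and the point fit at $\theta$. Since $q(c^T\theta,c)$ has degree at most $m$ in $c$, (3.4) follows from (5.2). With $x=\|\theta-t\|_M$, the left side of (3.5) is at least
$$-Z_{s_0}x+ax^2/4\ge-Z_{s_0}^2/a\ge-\tau_0s_0^2.$$

*Step III: a fourth-moment bound for every solution.* Take any solution. If all weights vanish there is nothing to prove. Otherwise draw $i$ with probability proportional to $w_i$, and then draw $u$ from $\nu_i$. Put $Y=\varepsilon_i$ and $V=c_i^T\theta-u$, so that $Y+V=X_i-u$.

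For $j\le m$ and every $Q$ of degree at most $m$, both expectations in (4.2) are nonpositive. For the first, use (5.2) with $s=1$ and (2.4b). For the second, use (3.4) with $q=Q(c^T\theta-u)$. Lemma (4.1) gives $|s-1|\le\eta$, so (5.3) and (5.4) apply to the selected scale.

Let $D^2=\langle V^2\rangle$. If $D>0$, reweight the law of $(Y,V)$ by the density $V^2/EV^2$. When $Q$ has degree less than $m$, the polynomial $VQ(V)$ has degree at most $m$. So the reweighted law also satisfies (4.2). A second use of (4.1), followed by the Cauchy–Schwarz inequality, gives

$$\langle V^4\rangle\le\eta^2D^2,\qquad\langle|V|^3\rangle\le\eta D^2. \tag{5.5}$$

These bounds are trivial if $D=0$.

*Step IV: linearization.* Putting $t=\theta$ in (3.5) gives

$$\langle\psi_s(\varepsilon+V)V\rangle\le\frac a4D^2+\tau_0s^2 .$$

Since $\psi'$ is Lipschitz,

$$\psi_s(\varepsilon+V)V\ge\psi_s(\varepsilon)V+\psi'(\varepsilon/s)V^2-K|V|^3 .$$

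By (2.4a), $\langle\psi_s(\varepsilon)V\rangle\ge-Z_sD$. As $\psi'$ has bounded support, $E\psi'(\varepsilon_i/s)\ge a-K\eta$. So (5.3) and (2.4c) give $\langle\psi'(\varepsilon/s)V^2\rangle\ge(a-K\eta)D^2$. Together with (5.5), these yield

$$\Big(\frac{3a}4-K\eta\Big)D^2\le K_1\ell^{1/2}D+\frac{2K_1^2}{a}\,\ell .$$

Fix $\eta$ with $K\eta\le a/4$. Then

$$\|T-\theta\|_M\le D\le K\ell^{1/2}, \tag{5.6}$$

which proves (1.4). □

We now use $T$ as the starting value for a single Newton step, in the manner of Bickel (1975).

**(5.7) THEOREM:** *Fix $\alpha<1/2$ and $\rho>0$. There are constants $m$ and $K$, depending only on $\alpha$ and $\rho$, with the following property.*

*For every design and every $\delta$, there are a set $S$ of at most $K(p+1)^m\log(p/\delta)$ rows and a polynomial-time estimator $T^*$ such that*

$$\Big(\sum_{i\notin S}\big(c_i^T(T^*-\theta)\big)^2\Big)^{1/2}\le\sigma\Big[(1+\rho)\Big(\frac p{\mathcal I}\Big)^{1/2}+K\big(\log(1/\delta)\big)^{1/2}\Big]$$

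*with probability at least $1-\delta$, whenever the $\varepsilon_i/\sigma$ are independent with laws in $F_\alpha$. The scale $\sigma$ need not be known.*

**Proof:** Choose an odd $\psi$ as in (C), with compact support in $(-d,d)$, that is close in $L^2(\phi)$ to $x\mathbf 1\{|x|<d\}$. Put $a=\int\psi'\phi=\int x\psi\phi$. We can arrange that

$$\Big(\int\psi^2\phi\Big)^{1/2}\Big/a\le(1+\rho/2)\,\mathcal I^{-1/2}.$$

With $T$ and $s$ as in the last proof, define

$$T^*=T+(aM)^+\sum w_ic_i\,\psi_s(X_i-c_i^TT).$$

Again take $\sigma=1$. Let $v_i=c_i^T(\theta-T)$, and write
$$\psi_s(\varepsilon_i+v_i)=\psi_s(\varepsilon_i)+\psi'(\varepsilon_i/s)v_i+R_i,\qquad |R_i|\le Kv_i^2.$$
Then

$$aM(T^*-\theta)=\sum w_ic_i\psi_s(\varepsilon_i)+\sum w_i\big[\psi'(\varepsilon_i/s)-a\big]c_ic_i^T(\theta-T)+\sum w_ic_iR_i .$$

Here $|E\psi'(\varepsilon_i/s)-a|\le K\eta$, so by (5.3) the middle term has $\|\cdot\|_*$ norm at most $K\eta D$. By Jensen's inequality and (5.5), the last term has norm at most

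$$\Big(\sum w_iR_i^2\Big)^{1/2}\le K\langle V^4\rangle^{1/2}\le K\eta D.$$

Thus $a\|T^*-\theta\|_M\le Z_s+K\eta D$. Also $E\psi_s(\varepsilon_i)^2\le\int\psi^2\phi+K\eta$. Insert (5.4) and (5.6), and take $\eta$ small in terms of $\rho$ and $\psi$. □

**(5.8) REMARK:** The exceptional set disappears from the statement when the loss is truncated. Let the rows be a sample from any distribution, and let the model hold conditionally on them. Apply the second inequality of Vapnik and Chervonenkis to the sets $\{c:(c^Tt)^2>x\}$, and integrate over $0<x<\sigma^2$. If (1.4) holds with probability $1-\delta$, then with probability $1-2\delta$ a new row $c$ satisfies

$$E_c\min\Big\{1,\frac{(c^T(T-\theta))^2}{\sigma^2}\Big\}\le K\,\frac{|S|+p\log n+\log(1/\delta)}{n}.$$

No moments of the covariates are needed.

## 6. SYMMETRIC CENTRES AND THE MAJORITY ROOT

For one particular score, a fit of order $1$ is enough and all constants are explicit. Fix $r>0$, and put

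$$g(x)=g_r(x)=(1-|x|/r)_+,\qquad\psi(x)=xg(x),$$

$$H_i(u,v)=\psi(X_i-u)(u-v)+\big(g(X_i-u)-\tfrac12\big)(u-v)^2 .$$

**(6.1) LEMMA:** *$H_i(u,v)+H_i(v,u)\le0$ for all $u$ and $v$.*

**Proof:** Put $x=X_i-u$, $y=X_i-v$ and $f=1-g$. Expansion gives

$$H_i(u,v)+H_i(v,u)=-(x-y)\big(xf(y)-yf(x)\big).$$

This vanishes if $x$ or $y$ is zero. Otherwise it equals

$$-f(x)f(y)(x-y)\Big(\frac x{f(x)}-\frac y{f(y)}\Big),$$

and $x/f(x)=\operatorname{sign}(x)\max\{r,|x|\}$ is nondecreasing. □

Consider the following convex program over fits of order $1$ and numbers $\tau\ge0$:

$$\text{minimize }\tau\quad\text{subject to}\quad\langle H(u,c^Tt)\rangle\ge-\tau\ \text{ for all }t\in\mathbb R^p. \tag{6.2}$$

The constraint is one linear matrix inequality of size $p+1$.

**(6.3) THEOREM:** *Let the data and the nonnegative weights be arbitrary. Suppose that a vector $\theta$ with $\|\theta\|\le B$ has residuals $e_i=X_i-c_i^T\theta$ satisfying*

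$$\sum w_i\,g(e_i)\,c_ic_i^T\succeq\big(\tfrac12+\kappa\big)M \tag{6.4}$$

*for some $\kappa>0$. Put $Z=\|\sum w_i\psi(e_i)c_i\|_*$. Then (6.2) has a feasible point with $\tau\le Z^2/4\kappa$, and the mean $T$ of every such point satisfies*

$$\|T-\theta\|_M\le\frac{1+\sqrt2}{2\kappa}\,Z .$$

**Proof:** For the point fit at $\theta$, the left side of the constraint is at least $-Zx+\kappa x^2\ge-Z^2/4\kappa$, where $x=\|\theta-t\|_M$.

Now take any feasible point with $\tau\le Z^2/4\kappa$, and use the notation of (2.4). By the constraint at $t=\theta$, then (6.1), and then (2.4a,c),

$$\tau\ge-\langle H(u,c^T\theta)\rangle\ge\langle H(c^T\theta,u)\rangle=\big\langle\psi(e)V+(g(e)-\tfrac12)V^2\big\rangle\ge-ZD+\kappa D^2 .$$

Solving the quadratic inequality for $D$ proves the theorem. □

Take $w_i=1$ and a design of full rank. Call a root of (1.3) a *majority root* if it satisfies (6.4) for some $\kappa>0$. The case $Z=0$ shows that **there is at most one majority root, and (6.2) returns it whenever it exists**, provided $B$ bounds its norm. No starting value is needed.

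**(6.5) THEOREM:** *Let $r\in[1/B,2B]$ and $0<\kappa\le1/2$ be given. Suppose the errors are independent, that the restriction of each error law to $(-r,r)$ is symmetric, and that*

$$E(1-|\varepsilon_i|/r)_+\ge\tfrac12+\kappa\qquad\text{for all }i. \tag{6.6}$$

*For every design there are a set $S$ of at most $48\kappa^{-2}p\log(4p/\delta)$ rows and a polynomial-time estimator $T$ such that, with probability at least $1-\delta$,*

$$\Big(\sum_{i\notin S}\big(c_i^T(T-\theta)\big)^2\Big)^{1/2}\le\frac r\kappa\Big(p^{1/2}+\big(8\log(2/\delta)\big)^{1/2}\Big).$$

**Proof:** Apply (2.1) with $z_i=c_i$ and $h=\kappa^2/(12\log(4p/\delta))$. By (2.2a), the true $\theta$ satisfies (6.4), with $\kappa/2$ in place of $\kappa$, except with probability $\delta/2$.

The variables $\psi(\varepsilon_i)$ have mean zero and are bounded by $r/4$. By (2.2b),
$$Z\le\frac r4\Big(p^{1/2}+\big(8\log(2/\delta)\big)^{1/2}\Big)$$
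except with probability $\delta/2$. Now use (6.3), noting that $(1+\sqrt2)/4<1$. □

The constant $1/2$ in (6.6) is sharp. The law with equal masses at $0$ and $r$ meets the hypotheses with $\kappa=0$, and so does its translate by $-r$.

For a normal centre, put

$$\mu(x)=\int g_x\phi=2\Phi(x)-1-\frac{2(\phi(0)-\phi(x))}{x}.$$

This function is increasing, with $\mu(1)<.53$ and $\mu(1.94)>.598$. At $\alpha=1/8$ we have $\mu(d)>.515$. So (6.5) covers $F_\alpha$ with known scale for $\alpha\le1/8$. It also allows a fraction $\omega$ of symmetric contamination in the centre, as in Sheahan's Section 6, whenever $(1-\omega)\mu(d)>1/2$.

**(6.7) THEOREM:** *Let $\alpha\le.05$, let $\sigma$ be unknown, and let the $\varepsilon_i/\sigma$ be independent with laws in $F_\alpha$. For every design there are a set $S$ of at most $Kp\log(p/\delta)$ rows and a polynomial-time estimator that satisfies (1.4) with probability at least $1-\delta$. Here $K$ is an absolute constant.*

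**Proof:** The classes are nested, so take $\alpha=.05$. We may assume that $n$ exceeds a large multiple of $p\log(p/\delta)$, since otherwise $S$ may contain every row.

Let $r$ run through the powers of $1.01$ in $[1/B,2B]$. Compute $T_r$ as in (6.5), with $\kappa=.03$ and with $\delta/200$ in place of $\delta$. The weights do not depend on $r$. Skip any $r$ for which the program returns no solution. Return $T_r$ for the smallest $r$ such that

$$\frac1n\sum_i g_r(X_i-c_i^TT_r)\ge.59 . \tag{6.8}$$

Call $r$ *good* if $r\le d\sigma$ and $\mu(r/\sigma)\ge.53$. There are at most $70$ good values, and the largest, $r_0$, is at least $1.94\sigma$. With probability $1-\delta/2$, the bound of (6.5) holds at all of them. It remains to show that the selected value is good.

The function $g_r$ takes values in $[0,1]$ and is $1/r$-Lipschitz. So at $r_0$, the left side of (6.8) differs from $n^{-1}\sum g_{r_0}(\varepsilon_i)$ by at most

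$$\frac{|S|}n+\frac{\|T_{r_0}-\theta\|_M}{r_0\sqrt n}\le.004 .$$

By Hoeffding's inequality, $r_0$ satisfies (6.8) with probability $1-\delta/4$. The selected value is then at most $r_0$.

For the other direction, construct independent standard normal variables $N_i$ such that $\varepsilon_i=\sigma N_i$ whenever $|N_i|<d$. For every $v$,

$$g_r(\varepsilon_i+v)\le g_r(\sigma N_i+v)+\mathbf 1\{|N_i|\ge d\},\qquad Eg_r(\sigma N_i+v)\le\mu(r/\sigma).$$

Now $g_r(x)=\int_0^1\mathbf 1\{|x|\le yr\}\,dy$, and slabs in $\mathbb R^{p+1}$ have Vapnik–Chervonenkis dimension $O(p)$. Hence, with probability $1-\delta/4$,

$$\frac1n\sum_i g_r(X_i-c_i^Tt)\le\mu(r/\sigma)+.06\qquad\text{for all }r\text{ and }t.$$

So (6.8) forces $\mu(r/\sigma)\ge.53$, and the selected value is good. □

**(6.9) REMARK:** For fixed $\alpha>0$ and $\delta=1/4$, no estimator can reduce the order $p\log p$ of $|S|$. Take a one-way layout with $p$ groups, each of size $k=\lfloor\log p/(2\log(1/\alpha))\rfloor$. Let the $\theta_j$ be independent and uniform on $\{0,A\}$, with $A$ large, and let every tail observation equal $-A$.

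If $|S|\le pk/2$, at least $p/2$ groups have a row outside $S$. With probability at least $1-\exp(-\sqrt p/2)$, one of these groups contains only tail observations. The data then say nothing about its parameter. The error on that row is at least $A/2$ with conditional probability at least $1/2$, and $A$ is arbitrary.

## 7. TAIL MASS NEAR ONE HALF

Theorem (6.7) needs only about $p\log p$ observations, while (5.1) needs a higher power of $p$. We now give evidence that a gap of this kind belongs to the problem.

A *statistical query of tolerance $\tau$* (Kearns (1998)) names a function of $(c,X)$ with values in $[-1,1]$ and receives its expectation to within $\tau$. This models an average over about $\tau^{-2}$ observations. We use the hidden-direction method of Diakonikolas, Kane and Stewart (2017), in the conditional form of Diakonikolas, Kong and Stewart (2019). The new ingredient is the following construction.

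**(7.1) LEMMA:** *Let $.49\le\alpha<.5$. There is a pair $(Z,X)$ with a bounded, compactly supported joint density such that the law of $X-dZ$ given $Z$ lies in $F_\alpha$, and*

$$E(Z\mid X)=0,\qquad E(Z^2\mid X)=1.$$

**Proof:** Take $(z_4,z_5,z_6)$ near $(\frac12,1,2)$, and put $z_k=-1/z_{k+3}$ for $k=1,2,3$. Read indices modulo $6$. Define

$$e_k=\frac{(z_k,\ z_k^2-1)}{|z_k|}\in\mathbb R^2,\qquad W_k=(dz_k-d,\ dz_k+d).$$

Then $e_{k+3}=-e_k$. Also $W_k$ and $W_{k+3}$ are disjoint, since $|z+1/z|\ge2$. For $j=1,\dots,4$, the interval $J_j=W_j\cap W_{j+1}\cap W_{j+2}$ has length close to $d/2$.

The linear relations among $e_1,\dots,e_6$ form a space of dimension four. For each $j\le4$, there is a relation among $e_{j+3},e_{j+4},e_{j+5}$ with three nonzero coefficients. These four relations are triangular in the order $4,5,6,1,2,3$, so they form a basis. Since $\sum e_k=0$, we can scale them to relations $\sum_k\lambda_{jk}e_k=0$ with $\sum_j\lambda_{jk}=1$ for every $k$. The $\lambda_{jk}$ depend continuously on the $z_k$. At $(\frac12,1,2)$ the four combinations are

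$$e_4-2e_5+e_6,\quad 3e_5-\tfrac32e_6+\tfrac32e_1,\quad \tfrac32e_6-\tfrac32e_1+3e_2,\quad e_1-2e_2+e_3 .$$

Put $\phi_k(x)=\phi(x-dz_k)\mathbf 1_{W_k}(x)$ and

$$f_k=\phi_k+\phi_{k+3}-(1-2\alpha)\sum_j\lambda_{jk}\frac{\mathbf 1_{J_j}}{|J_j|}.$$

If $\lambda_{jk}\ne0$, then $J_j\subset W_{k+3}$, where $\phi_{k+3}\ge\phi(d)>.31$. At $(\frac12,1,2)$ the amount subtracted is at most $.02\cdot3/(d/2)<.18$. So $f_k\ge0$ throughout a small cube about that point. Moreover,

$$\int f_k=2(1-\alpha)-(1-2\alpha)=1,\qquad f_k=\phi_k\text{ on }W_k,\qquad\sum_ke_kf_k=0 .$$

Draw $(z_4,z_5,z_6)$ uniformly from the cube. Draw $k$ with probability proportional to $1/|z_k|$, put $Z=z_k$, and draw $X$ from $f_k$. The second identity above gives the normal centre, and the third gives the two conditional moments. Averaging over the cube makes the joint density bounded. □

**(7.2) THEOREM:** *Let $.49\le\alpha<.5$, $\sigma=1$ and $0<\gamma<1/4$. Consider an algorithm that makes at most $\exp(p^\gamma/2)$ statistical queries of tolerance $\tau=p^{-3/4+\gamma}$.*

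*For all large $p$ there is a law of $(c,X)$, with $Ecc^T=I$ and $\|\theta\|=d$, whose conditional error laws lie in $F_\alpha$ and for which valid answers lead to $\|T-\theta\|\ge d/2$ with probability $1-o(1)$.*

**Proof:** For a unit vector $v$, define $P_v$ as follows. Draw $(Z,X)$ from (7.1), and let $c$ be $Zv$ plus an independent standard normal vector in $v^\perp$. This is our model with $\theta=dv$. Under $P_0$, let $c$ be standard normal and independent of $X$, with the same law for $X$.

Let $f(z,x)$ and $f(x)$ be the joint and marginal densities in (7.1). The likelihood ratio of $P_v$ to $P_0$ is
$$R_v=\frac{f(c^Tv,X)}{\phi(c^Tv)f(X)}.$$
Since $f(z,x)/\phi(z)$ is bounded and $X$ has bounded support, $\Lambda=E_0R_v^2$ is finite. It does not depend on $p$. By (7.1), the Hermite expansion of $R_v-1$ in $c^Tv$, given $X$, starts at degree three. Therefore

$$|E_0(R_v-1)(R_{v'}-1)|\le\Lambda|v^Tv'|^3 .$$

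Choose $\lfloor\exp(p^\gamma)\rfloor$ unit vectors whose inner products are at most $3p^{(\gamma-1)/2}$ in absolute value. Normalized random sign vectors will do, by Hoeffding's inequality. For large $p$, the last display is then at most $\tau^2/2$ for distinct vectors.

Suppose that, for $k$ of these vectors, the expectation of a query differs from its $P_0$ expectation by more than $\tau$. With suitable signs, the Cauchy–Schwarz inequality gives

$$k^2\tau^2\le E_0\Big(\sum\pm(R_v-1)\Big)^2\le k\Lambda+k^2\tau^2/2 .$$

Hence $k\le2\Lambda/\tau^2$.

Answer every query by its $P_0$ expectation. These answers are valid for all but a fraction $o(1)$ of the vectors. The resulting $T$ does not depend on $v$, and $\|T-dv\|<d/2$ for at most one $v$. Averaging over $v$ and the randomness of the algorithm finishes the proof. □

**(7.3) REMARK:** The obstruction is computational, for $O(p)$ observations suffice when time is unlimited. We use pairwise tests in the manner of Le Cam and Birgé.

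Fix $k$ with $\Phi^{-1}(\frac12+\frac\alpha2)<k<d$. Let $\chi(x;u,v)$ be the sign of $(u-v)(x-\frac{u+v}2)$ if either $|u-v|>2k$ or $|x-\frac{u+v}2|<d-k$. Otherwise let it be zero. Suppose $X-u$ has a law in $F_\alpha$, and put $y=|u-v|/2$. Then

$$E\chi(X;u,v)\ge\begin{cases}2\Phi(k)-1-\alpha,&y>k,\\[2pt] \int_0^{d-k}[\phi(x-y)-\phi(x+y)]\,dx,&y\le k.\end{cases}$$

Both bounds are at least $\min\{1,|u-v|\}/K$.

Let $T$ maximize over $t$ the minimum over $t'$ of the sample average of $\chi(X;c^Tt,c^Tt')$. The test $\chi$ is antisymmetric in $(u,v)$ and is determined by boundedly many half-spaces. The first inequality of Vapnik and Chervonenkis therefore gives $E_c\min\{1,|c^T(T-\theta)|\}\le K(p/n)^{1/2}$ with probability $.99$. Under each $P_v$, the unit projections of $c$ have variance one and bounded fourth moments. Hence $\|T-\theta\|<d/4$ once $n\ge Kp$.

## 8. COMPUTATION

For each scale, the programs (3.3) and (6.2) have the same form. The unknowns are the values of $L$ on monomials and, for each $i$, the $\nu_i$-integrals of boundedly many piecewise polynomial functions of $u$.

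The vector of these integrals ranges over the convex hull of a piecewise polynomial curve in fixed dimension. Maximizing a linear function over this hull is a univariate problem. So the distance to the hull can be computed to any precision in polynomial time (Grötschel, Lovász and Schrijver (1988), Chapter 4). The remaining constraints are linear equations and matrix inequalities of polynomial size. The functions $b_j$ and $\psi$ and the constants of Section 5 depend only on the class, and on $\rho$ in (5.7). They are part of the algorithm.

Write "poly" for a polynomial in the input size. Confine the unknowns to a ball of radius $2^{\mathrm{poly}}$ that contains all point fits with $\|\theta\|\le B$. The largest violation of a constraint is a convex function on this ball. The ellipsoid method minimizes it to within $\xi$ in time polynomial in the input size and $\log(1/\xi)$.

Thus, whenever the point fit at $\theta$ is feasible, we obtain an approximate solution, and we accept any such solution. In (6.2) we bisect on $\tau$. There are only $O(\log B)$ scales to try.

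It remains to check that approximate solutions are enough. Our proofs evaluate the constraints only at polynomials whose coefficients are at most $2^{\mathrm{poly}}$. Each inequality therefore acquires an additive error of at most $\xi'=2^{\mathrm{poly}}\xi$, which we can make exponentially small. Such errors are absorbed by the constants in (1.4), (5.7) and (6.5), with one step requiring comment, namely Step III of (5.1).

There we may assume $\sum w_i\ge1$, since otherwise $S$ contains every row. The first use of (4.1) is then valid, because (4.2) allows an error of $1/m$. The second use is valid if $D^2\ge m\xi'$. If $D^2<m\xi'$, then $\langle V^4\rangle\le2^{\mathrm{poly}}\xi'$ as well. In that case $D$ and the Newton remainder are already negligible, and the conclusions of (5.1) and (5.7) follow directly.

## BIBLIOGRAPHY

BICKEL, P.J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* **70**.

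BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

CARROLL, R.J. and WELSH, A.H. (1988). A note on asymmetry and robustness in linear regression. *Amer. Statist.* **42**.

CHEN, S., KOEHLER, F., MOITRA, A. and YAU, M. (2021). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. *FOCS*; arXiv:2010.04157.

COHEN, M.B., LEE, Y.T., MUSCO, C., MUSCO, C., PENG, R. and SIDFORD, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

COLLINS, J.R. (1976). Robust estimation of a location parameter in the presence of asymmetry. *Ann. Statist.* **4**, 68–85.

COLLINS, J.R., SHEAHAN, J.N. and ZHENG, Z. (1986). Robust estimation in the linear model with asymmetric error distributions. *J. Multivariate Anal.* **20**.

DIAKONIKOLAS, I., GAO, C., KANE, D.M., PENSIA, A. and XIE, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

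DIAKONIKOLAS, I., KANE, D.M. and STEWART, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

DIAKONIKOLAS, I., KARMALKAR, S., PARK, J. and TZAMOS, C. (2023). Distribution-independent regression for generalized linear models with oblivious corruptions. arXiv:2309.11657.

DIAKONIKOLAS, I., KONG, W. and STEWART, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *SODA*; arXiv:1806.00040.

DIAKONIKOLAS, I., PARK, J. and TZAMOS, C. (2021). ReLU regression with Massart noise. arXiv:2109.04623.

D'ORSI, T., NOVIKOV, G. and STEURER, D. (2021). Consistent regression when oblivious outliers overwhelm. *ICML*.

GRÖTSCHEL, M., LOVÁSZ, L. and SCHRIJVER, A. (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.

HUBER, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

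KEARNS, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45**.

KLIVANS, A., KOTHARI, P.K. and MEKA, R. (2018). Efficient algorithms for outlier-robust regression. *COLT*; arXiv:1803.03241.

LASSERRE, J.B. (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* **11**.

LIND, J.C., MEHRA, K.L. and SHEAHAN, J.N. (1992). Asymmetric errors in linear models: estimation—theory and Monte Carlo. *Statistics* **23**, 305–320.

LOH, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* **45**.

SHEAHAN, J.N. (1979). *Robust Estimation of the Regression Vector in the Linear Model in the Presence of Asymmetry.* Ph.D. thesis, Univ. of Calgary.

TROPP, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.
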